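# On the Size of Proxies in Multi-Cause Causal Inference: Thresholds, Impossibility, and the Value of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When many causes share an unobserved confounder, their joint effect is not nonparametrically identified, and a standard remedy is to collect a proxy for the confounder. We ask how large that proxy has to be. For $m$ causes that follow a smooth factor model with a $d$-dimensional confounder, we show that the answer is of order $m^{d/2}$ levels. Equivalently, up to an additive constant, the proxy needs as many bits as the causes reveal about the confounder. Below this threshold, every proxy leaves an ignorance region that is asymptotically all of $[0,1]$. Above it, ordinary back-door adjustment for a rounded, noisy measurement of the confounder has vanishing bias, uniformly over interventions and outcome models. The noise is essential: a noise-free proxy needs order $m^d$ levels, or twice as many bits.

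## 1 INTRODUCTION

Multi-cause methods use the dependence among many causes to learn about a confounder that they share (Wang and Blei, 2019). D'Amour (2019) showed that this information does not identify the intervention distribution, even when the joint law of the causes and the confounder is known. The better the causes determine the confounder, the closer positivity comes to failing. As a way forward, he suggested adding a few proxy variables, possibly by reassigning some of the causes to that role.

The same tension raises a question about this remedy. Each new cause weakens positivity further, so each new cause should make the proxy's job harder. How much proxy information do $m$ causes require?

In this paper, we answer this question for smooth factor models with a continuous confounder $U\in[0,1]^d$. We measure a proxy by its number of levels, and we judge it by the width of the ignorance region that it leaves. The table gives the necessary and sufficient size, where $I(U;A)$ is the mutual information between the confounder and the causes.

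| Class of proxies | Levels, up to constants | Logarithm, up to $O(1)$ |
|---|---|---|
| All proxies | $m^{d/2}$ | $I(U;A)$ |
| Proxies that always locate $U$ to within $b$, for $1/m\le b\le 1$ | $(m/b)^{d/2}$ | $I(U;A)+\frac d2\log\frac1b$ |
| Noise-free proxies | $m^d$ | $2I(U;A)$ |

The table shows that a more accurate proxy can be far less useful. For example, take $d=1$ and round $U$ to a grid of mesh $m^{-3/4}$. This locates $U$ much more precisely than the causes do, yet the average width of the ignorance region tends to one. Now add Gaussian noise with standard deviation $m^{-5/8}$ before rounding. The measurement is worse, but adjusting for it as if it were the confounder has bias $O(m^{-1/4})$ for every intervention and every outcome model.

## 2 RELATED WORK

Identification with proxies was developed by Kuroki and Pearl (2014) and Miao et al. (2018), and was carried to multiple causes by Wang and Blei (2021) and Miao et al. (2023). The auxiliary variable theorem of Miao et al. (2023) is the closest positive result. It needs a completeness condition, which a finite proxy cannot satisfy when the confounder is continuous. Saha et al. (2026) treat categorical confounders. Ghassami et al. (2023) give bounds without completeness, assuming instead that a nonnegative bridge function exists. We assume neither condition. The functions $R$ in Section 5 come from approximate versions of the weights of McCaffrey et al. (2013) and the treatment bridge of Cui et al. (2024).

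A second literature studies the bias from coarsening a covariate (Cochran, 1968; Ogburn and VanderWeele, 2013; Liu, 2026; Ou and Nabi, 2026). That work analyzes a given coarsening. To our knowledge, no earlier result gives a lower bound over all proxies of a given size as the number of causes grows, or separates noisy from noise-free proxies in this way.

Adding noise before rounding is known in signal processing as dithering (Gray and Stockham, 1993). Eckles et al. (2020) use measurement noise for a different causal purpose, in regression discontinuity designs. Our proofs borrow two tools. One is the approximate partition of unity formed by Gaussians on a lattice (Maz'ya and Schmidt, 2007). The other is the use of an Auerbach basis to bound how much the functions in a finite-dimensional space can concentrate (Langberg and Schulman, 2010).

## 3 NOTATION AND PRELIMINARIES

Let $A=(A^{(1)},\dots,A^{(m)})$ be finite-valued causes and let $Y$ be a binary outcome. The confounder $U$ has density $f$ on the cube $[0,1]^d$, and we set $f=0$ elsewhere. A proxy $Z$ takes $N$ values, which we call levels. Several proxies count as one, so $n$ binary proxies have $N=2^n$.

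**Assumption 1.** $U$ blocks all back-door paths from $A$ to $Y$, the causes are independent given $U$, and $Z$ is independent of $(A,Y)$ given $U$.

Write $p_Y(u,a)=P(Y=1\mid U=u,A=a)$ and $\ell_a(u)=\log P(A=a\mid U=u)$. The estimand is
$$\pi_{Y\mid do(a)}=\int p_Y(u,a)f(u)\,du .$$

As in Theorem 1 of D'Amour (2019), we grant the investigator the latent model, here $P(U,A,Z)$, and leave the outcome model unrestricted. A measurable $p':[0,1]^d\to[0,1]$ is compatible with the data at $a$ if
$$\int\{p'(u)-p_Y(u,a)\}\,e^{\ell_a(u)}P(z\mid u)f(u)\,du=0\quad\text{for every } z. \tag{1}$$
The *ignorance region* $\mathcal I(a)$ is the set of values $\int p'f$ over all compatible $p'$. It is a closed interval, by convexity and weak-$*$ compactness. We write $|\mathcal I(a)|$ for its width. The average $E|\mathcal I(A)|$ is taken over the observational law of $A$.

A proxy is *noise-free* if it is a measurable function of $U$. It is *$b$-local* if each set $\{u:P(z\mid u)>0\}$ has diameter at most $b$ in the sup norm. Every proxy is $1$-local.

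## 4 PROXIES AND MULTIPLE CAUSES

### 4.1 Smooth Factor Models

Fix $L\ge1$. Throughout, $C$ denotes a positive constant that depends only on $d$ and $L$ and may change between appearances. The same holds for constants in $O(\cdot)$.

**Assumption 2.** On the cube, $f$ is $L$-Lipschitz and $1/L\le f\le L$. Each $\ell_a$ extends to a $C^2$ function on $\mathbb R^d$ with $|\nabla\ell_a|\le Lm$ and $\|\nabla^2\ell_a\|\le Lm$.

**Assumption 3.** For all $u$ in the cube, $x\in\mathbb R^d$ and $r\ge m^{-1/2}$,
$$P\big(|m^{-1}\nabla\ell_A(u)-x|\le r\big)\le Lr^d .$$

Assumption 3 says that the causes respond to all $d$ directions of the confounder. The next proposition gives a way to check it. It also records a formula that is classical for regular models (Clarke and Barron, 1994).

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold.*

1. *Let $\tau_u(v)=E[m^{-1}\nabla\ell_A(u)\mid U=v]$. Suppose that on the cube each cause's log-likelihood has gradient bounded by $L$, and $|\tau_u(v)-\tau_u(v')|\ge|v-v'|/L$. Then Assumption 3 holds with $C$ in place of $L$.*
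2. *Under Assumption 3, $I(U;A)=\frac d2\log m+O(1)$.*

*Proof.* For the first statement, the event $jr\le|\tau_u(U)-x|<(j+1)r$ has probability at most $C(j+1)^dr^d$. Given this event, Hoeffding's inequality bounds the probability in Assumption 3 by $Ce^{-(j-1)_+^2/C}$, because $mr^2\ge1$. Sum over $j\ge0$.

For the second, divide the cube into at most $Cm^{d/2}$ cells of side at most $m^{-1/2}$. The score has conditional mean zero, so the Kullback–Leibler divergence between $P(A\mid u)$ and $P(A\mid v)$ is at most $Lm|u-v|^2/2$. This is at most $C$ within a cell, and the chain rule gives the upper bound.

For the lower bound, let $T=|\nabla\ell_A(U)|^2/m$. The information identity gives $E[T]\le dL$. Under the product of the laws of $U$ and $A$, Assumption 3 gives $E_\otimes[e^{-T}]\le Cm^{-d/2}$. The Donsker–Varadhan inequality $I(U;A)\ge -E[T]-\log E_\otimes[e^{-T}]$ finishes the proof. ∎

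The assumptions cover logistic factor analysis, where $P(A^{(k)}=1\mid u)=\operatorname{expit}(\alpha_k^\top u+\beta_k)$, provided the coefficients are bounded and $m^{-1}\sum_k\alpha_k\alpha_k^\top$ is uniformly positive definite. In that case the Jacobian of $\tau_u$ is uniformly positive definite on the cube.

They also cover the following continuous version of D'Amour's binary example, in which $\tau_u$ is affine with slope at least $4/9$:
$$U\sim\mathrm{Unif}[0,1],\qquad A^{(k)}\mid U\sim\mathrm{Bern}\big((1+U)/3\big). \tag{2}$$

### 4.2 How Large Must the Proxy Be?

Experience with stratification in single-cause problems suggests two claims.

**Claim 1.** *The number of levels needed to reach a given width is bounded in $m$.*

**Claim 2.** *Among proxies with a given number of levels, a noise-free one is best.*

Our main result shows that both are false, and gives the correct orders.

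**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\eta\le p_Y\le1-\eta$ for some $\eta>0$. Fix $\omega\in(0,1)$. The least number of levels for which some proxy achieves $E|\mathcal I(A)|\le\omega$ is of order*

1. *$m^{d/2}\asymp e^{I(U;A)}$ among all proxies;*
2. *$(m/b)^{d/2}$ among $b$-local proxies, for $1/m\le b\le1$;*
3. *$m^d\asymp e^{2I(U;A)}$ among noise-free proxies.*

*The implied constants depend only on $d,L,\eta,\omega$.*

We prove the lower bounds in Section 5 and the upper bounds in Section 6.

## 5 A SMALL PROXY IS INSUFFICIENT

### 5.1 Impossibility Below the Threshold

The following bounds hold even for a proxy designed with full knowledge of the data-generating process.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $\eta\le p_Y\le1-\eta$, and that $Z$ has $N$ levels.*

1. *If $Z$ is $b$-local with $1/m\le b\le1$, then $E|\mathcal I(A)|\ge1-C\eta^{-1}N(b/m)^{d/2}$.*
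2. *If $Z$ is noise-free, then $E|\mathcal I(A)|\ge1-C\eta^{-1}(N^{1/d}/m)^{1/6}$.*

We establish three supporting propositions, and combine them at the end of the section.

### 5.2 Reduction to Overlap

If units with $A=a$ are given weights $h(Z)$, the density of the confounder is multiplied by a function in the space
$$\mathcal R_a=\Big\{R=e^{\ell_a}H\ :\ H(u)=\sum_z h(z)P(z\mid u),\ h\in\mathbb R^N\Big\}.$$
Perfect weights would give $R=1$. We measure the best overlap that weights of either sign can achieve by
$$\Gamma(a)=\sup\Big\{\Big(\int\sqrt{|R|}\,f\Big)^2\ :\ R\in\mathcal R_a,\ \int|R|f\le1\Big\}.$$

**Proposition 2.** *If $\eta\le p_Y\le1-\eta$, then $|\mathcal I(a)|\ge1-\Gamma(a)/(2\eta)$.*

*Proof.* Write $p=p_Y(\cdot,a)$. The set of all $p'$ with values in $[0,1]$ is convex and weak-$*$ compact. By (1) and the minimax theorem,
$$\min\mathcal I(a)=\sup_{R\in\mathcal R_a}\ \inf_{0\le p'\le1}\int\{p'+(p-p')R\}f=\sup_{R\in\mathcal R_a}\int\{pR-(R-1)_+\}f .$$
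Checking the cases $R<0$, $0\le R\le1$ and $R>1$ shows that
$$pR-(R-1)_+\le\sqrt{|R|}-\eta|R| .$$
With $x=\int|R|f$, the integral is therefore at most $\sqrt{\Gamma(a)x}-\eta x\le\Gamma(a)/(4\eta)$. The same argument applied to $1-p$ gives $\max\mathcal I(a)\ge1-\Gamma(a)/(4\eta)$. ∎

### 5.3 Arbitrary Proxies

For $R$ to be spread over the cube, $H$ must track $e^{-\ell_a}$. Multiplying $e^{-\ell_a}$ by a narrow Gaussian window turns it into a bump whose location depends on $a$. For a single window, different values of $a$ give bumps in many different places. An $N$-dimensional space can concentrate in only about $N$ places, and this yields the bound.

**Proposition 3.** *Under Assumptions 2 and 3, a $b$-local proxy with $1/m\le b\le1$ satisfies $E\,\Gamma(A)\le CN(b/m)^{d/2}$.*

*Proof.* For each $a$, choose any $R_a=e^{\ell_a}H_a\in\mathcal R_a$ such that $\rho_a:=|R_a|f$ has integral at most one.

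Partition the cube by a grid of half-open boxes $B$ of side $b$. Let $N_B$ be the number of levels $z$ for which $P(z\mid\cdot)$ is not identically zero on $B$. Locality gives $\sum_BN_B\le2^dN$.

Set $\delta^2=b/(2Lm)$, so that $\delta\le b$. For $c\in\mathbb R^d$, define
$$J_a(u)=u+\delta^2\nabla\ell_a(u),\qquad D_a(c)=\{u:|J_a(u)-c|\le\delta\}.$$
Let $\mu_{B,c}$ be the measure on $B$ with density $e^{-|u-c|^2/(2\delta^2)}f(u)$. It does not depend on $a$. With the convention $0/0=0$, put
$$\theta_a(B,c)=\frac{\int_{D_a(c)}|H_a|\,d\mu_{B,c}}{\int|H_a|\,d\mu_{B,c}} .$$

*Step 1: $\theta$ is small on average.* In $L^1(\mu_{B,c})$, all the $H_a$ lie in one subspace of dimension at most $N_B$. By Auerbach's lemma, this subspace has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Hence $|H_a|\le\|H_a\|\sum_i|e_i|$ almost everywhere, and
$$E\,\theta_A(B,c)\le\int\sum_i|e_i(u)|\;P\big(u\in D_A(c)\big)\,d\mu_{B,c}(u).$$
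The event $u\in D_A(c)$ places $m^{-1}\nabla\ell_A(u)$ in a fixed ball of radius $1/(m\delta)=\sqrt{2L/(mb)}\ge m^{-1/2}$. Assumption 3 then gives $E\,\theta_A(B,c)\le CN_B(mb)^{-d/2}$.

Since $|J_a(u)-u|\le b/2$, we have $\theta_a(B,c)=0$ unless $c$ is within $3b/2$ of $B$. Such $c$ fill a volume of at most $(4b)^d$. Therefore
$$E\sum_B\int\theta_A(B,c)\,dc\le CN(b/m)^{d/2}. \tag{3}$$

*Step 2: $\theta$ controls the overlap.* Fix $a$ and $B$, and let
$$F_c(u)=-\ell_a(u)-\frac{|u-c|^2}{2\delta^2},\qquad S_c=\exp\Big(F_c-\max_{\mathbb R^d}F_c\Big).$$
The gradient of $F_c$ is $(c-J_a(u))/\delta^2$, and its Hessian has eigenvalues in $[-\frac32\delta^{-2},-\frac12\delta^{-2}]$. Comparing $F_c$ with the two corresponding quadratics tangent to it at $u$ gives
$$e^{-|c-J_a(u)|^2/\delta^2}\le S_c(u)\le e^{-|c-J_a(u)|^2/(3\delta^2)}. \tag{4}$$
On $B$, the measure $|H_a|\,d\mu_{B,c}$ is a constant multiple of $\rho_aS_c\,du$. Let $M(c)=\int_B\rho_aS_c$. The two halves of (4) give
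$$\int_{B\cap D_a(c)}\rho_a\le e\,\theta_a(B,c)M(c),\qquad\int M(c)\,dc\le C\delta^d\int_B\rho_a .$$

We have $|J_a(u)-J_a(v)|\ge|u-v|/2$, so $D_a(c)$ has volume at most $C\delta^d$. Also, each $u$ lies in $D_a(c)$ exactly when $c$ lies in a ball of radius $\delta$. Fubini's theorem and two applications of the Cauchy–Schwarz inequality now give
$$
\begin{aligned}
\int_B\sqrt{\rho_a}&\le C\delta^{-d}\int\Big(\int_{B\cap D_a(c)}\sqrt{\rho_a}\Big)dc\\
&\le C\delta^{-d/2}\int\sqrt{\theta_a(B,c)M(c)}\,dc\\
&\le C\Big(\int\theta_a(B,c)\,dc\Big)^{1/2}\Big(\int_B\rho_a\Big)^{1/2}.
\end{aligned}
$$
Sum over $B$ and apply Cauchy–Schwarz once more:
$$\Big(\int\sqrt{|R_a|}\,f\Big)^2\le L\Big(\int\sqrt{\rho_a}\Big)^2\le C\sum_B\int\theta_a(B,c)\,dc .$$
The finitely many $R_a$ were arbitrary, so (3) completes the proof. ∎

### 5.4 Noise-Free Proxies

Proposition 3 already handles rounding to a grid. A general noise-free proxy may have scattered level sets, and needs a separate argument.

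**Proposition 4.** *Under Assumptions 2 and 3, a noise-free proxy satisfies $E\,\Gamma(A)\le C(N^{1/d}/m)^{1/6}$.*

*Proof.* Let $x=N^{1/d}/m$. Since $\Gamma\le1$, we may assume $x<1$. Intersect the level sets of $Z$ with a grid of mesh $\zeta=x^{1/3}$. This can only enlarge $\mathcal R_a$, and it produces $N'\le CN\zeta^{-d}$ cells $K$ of positive probability. By Cauchy–Schwarz,
$$\Gamma(a)\le\sum_K\gamma_K(a),\qquad\gamma_K(a)=\frac{\big(\int_Ke^{\ell_a/2}f\big)^2}{\int_Ke^{\ell_a}f}.$$

Fix $K$ and $a$, and let $T$ be the denominator. For integers $j$, let $n_j=P(U\in K,\ j\le\ell_a(U)<j+1)$, and let $n^*=\max_jn_j$. Since $n_j\le\min(n^*,Te^{-j})$, summing two geometric series gives $\int_Ke^{\ell_a/2}f\le C\sqrt{n^*T}$. Thus $\gamma_K(a)\le Cn^*$, and
$$\gamma_K(a)^2\le C\iint_{K\times K}\mathbf 1\{|\ell_a(u)-\ell_a(v)|\le1\}\,f(u)f(v)\,du\,dv. \tag{5}$$

Let $t=|u-v|>0$. By Taylor's theorem, the event $|\ell_A(u)-\ell_A(v)|\le1$ places $m^{-1}\nabla\ell_A(u)$ in a slab of half-width $r=1/(mt)+Lt\ge m^{-1/2}$. This vector also lies in the ball of radius $L$. If $r\le1$, the intersection of the slab and the ball is covered by $Cr^{1-d}$ balls of radius $r$. By Assumption 3, the event has probability at most
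$$C\min(1,r)\le C\{(mt)^{-1/2}+t\}.$$

Write $\nu_K=P(U\in K)$. Splitting the integral at $|u-v|=\nu_K^{1/d}$ gives $\int_K|u-v|^{-1/2}f(v)\,dv\le C\nu_K^{1-1/(2d)}$. Also $t\le C\zeta$ within a cell. Hence (5) and Jensen's inequality imply
$$E\,\gamma_K(A)\le C\big\{m^{-1/4}\nu_K^{1-1/(4d)}+\zeta^{1/2}\nu_K\big\}.$$
Finally, $\sum_K\nu_K^{1-1/(4d)}\le(N')^{1/(4d)}$, so $E\,\Gamma(A)\le C\{(x/\zeta)^{1/4}+\zeta^{1/2}\}\le Cx^{1/6}$. ∎

### 5.5 Proof of Theorem 2

Take expectations in Proposition 2. Apply Proposition 3 for the first statement and Proposition 4 for the second. ∎

## 6 A NOISY PROXY IS SUFFICIENT

### 6.1 Setup

Let $\tilde Z$ be the point of the grid $\Delta\mathbb Z^d$ nearest to $U+\sigma\xi$, where $\xi$ is an independent standard Gaussian vector. Writing $\varphi_\sigma$ for the $N(0,\sigma^2I)$ density,
$$P(\tilde Z=z\mid U=u)=g(u-z),\qquad g(x)=\int_{[-\Delta/2,\Delta/2]^d}\varphi_\sigma(x-y)\,dy .$$
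We make the range finite in either of two ways.

- The *plain dithered proxy* reports $\tilde Z$ if $\tilde Z\in[-\frac12,\frac32]^d$, and an overflow symbol otherwise. In this case we set $b=1$.
- The *$b$-local dithered proxy* reports $\tilde Z$ if $\|\tilde Z-U\|_\infty\le b/2$. Otherwise it reports a flag together with the grid point nearest to $U$.

When $\Delta\le b$, both proxies are $b$-local and have at most $C\Delta^{-d}$ levels. For every grid point $z$ and every $u$ in the cube, both satisfy
$$P(Z=z\mid u)\le g(u-z),\quad\text{with equality if }\|u-z\|_\infty\le b/2. \tag{6}$$

We study the usual adjustment formula, which involves only observable quantities:
$$\pi^{\rm adj}(a)=\sum_zP(Y=1\mid A=a,Z=z)\,P(Z=z).$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $0<\epsilon\le1/6$ and $1/m\le b\le1$, and let $Z$ be a dithered proxy with*
$$\sigma^2\le\frac{\epsilon b}{Lm},\qquad\Delta^2\le\epsilon\sigma^2. \tag{7}$$
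*Then for every $a$ and every measurable outcome model,*
$$|\pi^{\rm adj}(a)-\pi_{Y\mid do(a)}|\le C(\epsilon+\sigma).$$

The guarantee is uniform over all models that satisfy the assumptions. The investigator therefore does not need to know $f$ or the factor model.

To see why the noise helps, let $q_z$ be the density of $U$ given $A=a$ and $Z=z$. Then
$$\pi^{\rm adj}(a)=\int p_Y(u,a)\,w(u)\,du,\qquad w=\sum_zP(Z=z)\,q_z . \tag{8}$$
At a typical $u$, the slope of $\ell_a$ is of order $m$. Without noise, this pushes $q_z$ against the boundary of any cell much wider than $1/m$, and the rest of the cell is almost never seen. A Gaussian responds to an exponential tilt by moving, with no change of shape. So with noise the densities $q_z$ are displaced, but together they still cover the cube evenly.

### 6.2 The Posteriors Cover the Cube

**Proposition 5.** *In the setting of Theorem 3, let $\lambda=\epsilon+\sigma$. If $u$ lies in the cube at distance $t>0$ from its boundary, then*
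$$w(u)\ge f(u)\{1-C\lambda-C\lambda^2/t^2\}.$$

*Proof.* Note that (7) implies $\sigma^2\le\epsilon b^2$ and $\Delta\le\epsilon b$.

Let $V=-\log g$. Differentiating under the integral gives
$$\nabla V(x)=\frac{x-E[y]}{\sigma^2},\qquad\nabla^2V(x)=\frac{I}{\sigma^2}-\frac{\operatorname{Cov}(y)}{\sigma^4},$$
where $y$ has density proportional to $\varphi_\sigma(x-y)$ on $[-\Delta/2,\Delta/2]^d$. The coordinates of $y$ are independent, so
$$\|\sigma^2\nabla V(x)-x\|_\infty\le\Delta/2,\qquad(1-\epsilon)\sigma^{-2}I\preceq\nabla^2V\preceq\sigma^{-2}I. \tag{9}$$
In particular, $\nabla V$ is a bijection of $\mathbb R^d$. Define $z_u\in\mathbb R^d$ by $\nabla V(u-z_u)=\nabla\ell_a(u)$. By (9),
$$\|z_u-u\|_\infty\le\sigma^2Lm+\Delta/2\le\tfrac32\epsilon b\le b/4 .$$
Assumption 2 also gives, for all $v\in\mathbb R^d$,
$$1-L^2|v-u|-\frac{|v-u|^2}{t^2}\le\frac{f(v)}{f(u)}\le1+L^2|v-u|. \tag{10}$$

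Fix a grid point $z$, and let $r=|z-z_u|$. Suppose first that $r\le b/4$, so that equality holds in (6) at $u$.

*The posterior at $u$.* The function $\Phi(v)=V(v-z)-\ell_a(v)$ has Hessian at least $\alpha I$, where $\alpha=(1-2\epsilon)\sigma^{-2}$. Moreover,
$$|\nabla\Phi(u)|=|\nabla V(u-z)-\nabla V(u-z_u)|\le r/\sigma^2 .$$
Put $s^2=(1-2\epsilon)\sigma^2$. By (6), (10) and a Gaussian integral,
$$
\begin{aligned}
\frac1{q_z(u)}&\le\int\frac{f(v)}{f(u)}e^{\Phi(u)-\Phi(v)}\,dv\\
&\le\int(1+L^2|x|)\,e^{-\nabla\Phi(u)^\top x-\alpha|x|^2/2}\,dx\\
&\le(2\pi/\alpha)^{d/2}\,e^{r^2/(2s^2)}\,(1+C\sigma+Cr).
\end{aligned}
$$
Since $\alpha=(1-2\epsilon)^2/s^2$, it follows that
$$q_z(u)\ge\varphi_s(z-z_u)\{1-C(\lambda+r)\}. \tag{11}$$

*The weight of $z$.* Let $X$ have density $g/\Delta^d$. Then $E|X|^2\le C\sigma^2$, so $P(\|X\|_\infty>b/2)\le C\epsilon$ and $E|z+X-u|^2\le C(\lambda+r)^2$. By (6) and (10),
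$$
\begin{aligned}
P(Z=z)&\ge\Delta^dE\big[f(z+X)\mathbf 1\{\|X\|_\infty\le b/2\}\big]\\
&\ge\Delta^df(u)\{1-C(\lambda+r)-C(\lambda+r)^2/t^2\}.
\end{aligned}\tag{12}
$$

*Summing over the grid.* The left sides of (11) and (12) are nonnegative, so
$$P(Z=z)q_z(u)\ge f(u)\,\Delta^d\varphi_s(z-z_u)\Big\{1-C(\lambda+r)-\frac{C(\lambda+r)^2}{t^2}-\frac{16r^2}{b^2}\Big\}.$$
The last term makes the right side negative when $r>b/4$, so this holds for every grid point.

Because $s^2/\Delta^2\ge2/(3\epsilon)$, Poisson summation gives $\sum_z\Delta^d\varphi_s(z-z_u)=1+O(\epsilon)$, and likewise with $2s$ in place of $s$. Since $|x|^j\varphi_s(x)\le Cs^j\varphi_{2s}(x)$, we also have $\sum_z\Delta^d\varphi_s(z-z_u)|z-z_u|^j\le C\sigma^j$ for $j=1,2$. Summing over $z$ and using $\sigma^2/b^2\le\epsilon$ proves the proposition. ∎

### 6.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Both $w$ and $f$ are probability densities, so by (8) the bias is at most $\int(f-w)_+$. Let $t(u)$ be the distance from $u$ to the boundary of the cube. Proposition 5 gives
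$$\int(f-w)_+\le C\lambda+C\int_{[0,1]^d}\min\{1,\lambda^2/t(u)^2\}\,du\le C\lambda .\qquad ∎$$

*Proof of Theorem 1.* The lower bounds are Theorem 2, with $b=1$ for the first statement.

For the upper bounds, take equality in (7). The dithered proxy then has at most $C\epsilon^{-d}(m/b)^{d/2}$ levels, and $\sigma\le\sqrt\epsilon$. All compatible outcome models have the same value of $\pi^{\rm adj}(a)$, so Theorem 3 gives $|\mathcal I(a)|\le C\sqrt\epsilon$ for every $a$. Choosing $\epsilon$ small proves the first two statements.

For the third, round $U$ without noise to mesh $\Delta$. Within a cell, $\ell_a$ varies by at most $Cm\Delta$. Hence $w\ge e^{-Cm\Delta}f$ and $|\mathcal I(a)|\le Cm\Delta$. Take $\Delta$ to be a small multiple of $\omega/m$.

The expressions in terms of $I(U;A)$ follow from Proposition 1. ∎

## 7 DISCUSSION

### 7.1 Practical Implications

Theorem 1 quantifies the tension between learning the confounder and keeping positivity. In smooth factor models, each bit that the causes reveal about the confounder costs one bit of proxy, or two if the proxy is noise-free.

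It also bears on how a confounder should be coarsened, for example when a data holder releases it in bins. Noise added before binning can remove nearly all of the worst-case bias. The order of the two steps matters. Noise added after binning only shrinks $\mathcal R_a$, and cannot narrow the ignorance region.

These are statements about identification. Individual cause vectors are typically exponentially rare, and we make no claim about sample complexity. We have also not determined the sharp dependence on the target width $\omega$.

### 7.2 Causes as Proxies

Theorem 1 says that about $\frac d2\log_2m$ well-designed binary proxies are enough. Proxies obtained by reassigning causes can be much less efficient. In example (2), their number must be proportional to $m$. The mechanism is the one behind the theorem of Lorentz (1977) on incomplete polynomials.

**Proposition 6.** *In example (2), let $Z$ consist of $n$ further variables generated like the causes, with no effect on $Y$. Then $|\mathcal I(a)|\le2^{2m-n}$ for every $a$. If $x=(n+1)/m\le1/2$ and $\eta\le p_Y\le1-\eta$, then for every $a$,*
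$$|\mathcal I(a)|\ge1-C\eta^{-1}\sqrt{x\log(1/x)}.$$

*Proof.* Here $H$ ranges over all polynomials of degree at most $n$.

The function $e^{-\ell_a}$ is analytic and bounded by $6^m$ on the complex disc $|u-\frac12|\le1$. Its Taylor polynomial $H$ of degree $n$ therefore has error at most $6^m2^{-n}$ on $[0,1]$. Since $e^{\ell_a}\le(2/3)^m$ there, $R=e^{\ell_a}H$ satisfies $|1-R|\le2^{2m-n}$. Two compatible models $p',p''$ give estimands that differ by $\int(p'-p'')(1-R)$, which proves the first bound.

For the second, note that $|\ell_a'|\le m$ and $\ell_a''\le-m/4$ on $[0,1]$. Let $\hat u$ maximize $\ell_a$ on $[0,1]$, and let $J\subset[0,1]$ be an interval of length $x$ that contains $\hat u$. On $J$ we have $\ell_a\ge\ell_a(\hat u)-(n+1)$. The Remez and Nikolskii inequalities give
$$\sup_{[0,1]}|H|\le(4/x)^n\sup_J|H|,\qquad\sup_J|H|\le\frac{C(n+1)^2}{x}\int_J|H| .$$
So $\int|R|\le1$ implies $|R(u)|\le(C/x)^{n+1}e^{-m(u-\hat u)^2/8}$.

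Let $t$ be a sufficiently large multiple of $\sqrt{x\log(1/x)}$. Then $|R(u)|\le e^{-m(u-\hat u)^2/16}$ whenever $|u-\hat u|\ge t$. Using Cauchy–Schwarz on the remaining interval, $\int\sqrt{|R|}\le\sqrt{2t}+Cm^{-1/2}$. Thus $\Gamma(a)\le Ct$, and Proposition 2 applies. ∎

### 7.3 Restrictions on the Outcome Model

Our lower bounds need outcome models that can vary on scales that shrink with $m$. If $p_Y(\cdot,a)$ is known to be $\Lambda$-Lipschitz, noise-free rounding has bias at most $C\Lambda\Delta$. For fixed $\Lambda$, the required size then does not grow with $m$.

Discontinuities are not needed, however. The first part of Theorem 2 persists for outcome models whose Lipschitz constant has the same order as that of $\ell_a$.

**Proposition 7.** *In the setting of the first part of Theorem 2, let $p_Y\equiv1/2$ and $0<\epsilon\le1$. If only $(Cm/\epsilon)$-Lipschitz outcome models are admitted, the average width is still at least $1-C\epsilon-CN(b/m)^{d/2}$.*

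*Proof.* Let $\chi$ be a smooth symmetric probability density supported in the ball of radius $\epsilon/(Lm)$, with $\int|\nabla\chi|\le Cm/\epsilon$. On the cube, define $k_z=\{(P(z\mid\cdot)f)*\chi\}/f$.

The proofs of Propositions 2 and 3 use only that the $P(z\mid\cdot)$ are $N$ bounded functions with supports of diameter at most $b$. They therefore apply to the $k_z$, with $\min(3b,1)$ in place of $b$. For each $a$, this gives a function $\psi_a$ supported on the cube such that
$$|\psi_a|\le\tfrac12,\qquad\int\psi_ae^{\ell_a}k_zf=0\ \text{ for all }z,\qquad 2E\int\psi_Af\ge1-CN(b/m)^{d/2}.$$

Set $\tilde\psi_a=e^{-\epsilon-\ell_a}\{(\psi_ae^{\ell_a})*\chi\}$. Since $\ell_a$ changes by at most $\epsilon$ over a distance $\epsilon/(Lm)$, we have $|\tilde\psi_a|\le\frac12$, $|\nabla\tilde\psi_a|\le Cm/\epsilon$ and $|\tilde\psi_a-\psi_a*\chi|\le C\epsilon$. Also $\int|f*\chi-f|\le C\epsilon$, so $\int\tilde\psi_af=\int\psi_af+O(\epsilon)$. Finally, the symmetry of $\chi$ gives
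$$\int\tilde\psi_ae^{\ell_a}P(z\mid\cdot)f=e^{-\epsilon}\int\psi_ae^{\ell_a}k_zf=0 .$$
Thus $\frac12+\tilde\psi_a$ and $\frac12-\tilde\psi_a$ both satisfy (1), and their estimands differ by $2\int\tilde\psi_af$. ∎

We leave open the exact threshold for Lipschitz constants that grow more slowly than $m$.

## References

Clarke, B. and Barron, A. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *Journal of Statistical Planning and Inference* 41.

Cochran, W. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics* 24.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association* 119.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. *AISTATS*. arXiv:1902.10286.

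Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Ghassami, A., Zhang, Y., Shpitser, I. and Tchetgen Tchetgen, E. (2023, revised 2026). Partial identification of causal effects using proxy variables. arXiv:2304.04374.

Gray, R. and Stockham, T. (1993). Dithered quantizers. *IEEE Transactions on Information Theory* 39.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Langberg, M. and Schulman, L. (2010). Universal ε-approximators for integrals. *SODA*.

Liu, C. (2026). Lost in the bins: Treatment effects with discretized covariates. arXiv:2611.14789.

Lorentz, G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press.

Maz'ya, V. and Schmidt, G. (2007). *Approximate Approximations*. American Mathematical Society.

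McCaffrey, D., Lockwood, J. and Setodji, C. (2013). Inverse probability weighting with error-prone covariates. *Biometrika* 100.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Miao, W., Hu, W., Ogburn, E. and Zhou, X. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *Journal of the American Statistical Association* 118. arXiv:2011.04504.

Ogburn, E. and VanderWeele, T. (2013). Bias attenuation results for nondifferentially mismeasured ordinal and coarsened confounders. *Biometrika* 100.

Ou, X. and Nabi, R. (2026). Coarsening bias from variable discretization in causal functionals. arXiv:2602.22083.

Saha, A., Bates, S. and Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.

Wang, Y. and Blei, D. (2019). The blessings of multiple causes. *Journal of the American Statistical Association* 114.

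Wang, Y. and Blei, D. (2021). A proxy variable view of shared confounding. *ICML*.
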